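\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newenvironment{pf}{\par\textit{Proof: }}{\hfill$\blacksquare$\par}
\newcommand{\intD}{\mathrm{int}(\Delta)}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Correlated Equilibrium under Optimal Strategy Revision: A Regret Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barreiro-Gomez and Park derived forward-looking Smith, replicator, and projection dynamics from a mean field game with weighted quadratic revision costs. We ask which weights make long-run play a correlated equilibrium in every population game. For one population with at least three strategies, and a regular class of weights that contains these three, the answer is none. The answer changes if a share of each revision cost is paid, as a royalty, to the current users of the adopted strategy. The property then holds if and only if the whole cost is paid and the weight is the replicator weight, up to a scalar function. This design keeps internal regret bounded uniformly in the horizon. With the replicator weight itself, every interior solution approaches the Nash equilibrium exponentially fast in every finite game that has a unique correlated equilibrium. We also show that forward-looking Smith dynamics, without royalties, converge globally and exponentially in games that are contractive up to a relabeling of strategies. These include Shapley's game, Jordan's game, all cyclically symmetric Rock-Paper-Scissors games, and their small perturbations.
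\end{abstract}

\section{Introduction}

Evolutionary dynamics (ED) describe large populations of agents who revise their strategies in response to current payoffs \cite{Sandholm}. Outside special classes, such as potential and contractive games, myopic adjustment may cycle forever. The standard examples are Rock-Paper-Scissors (RPS) and the games of Shapley \cite{Shapley} and Jordan \cite{Jordan}. Weakening the target to correlated equilibrium (CE) \cite{Aumann} does not help: Viossat \cite{V07,V08} showed that many ED can eliminate every strategy used in a CE.

Foresight is a natural remedy, and has long been studied as a means of equilibrium selection \cite{MM,HofSorger}. Barreiro-Gomez and Park \cite{BP} introduced it through a finite-state mean field game (MFG) \cite{GMS}, in which switching from $i$ to $j$ at rate $\rho_{ij}$ costs $q_{ij}(x)\rho_{ij}^2/2$ at the population state $x$. The weights $q_{ij}=1$, $1/x_j$, and $x_i$ give forward-looking Smith, replicator, and projection dynamics. For weights that are smooth up to the boundary, they proved convergence in strongly contractive games with an interior equilibrium.

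The long-horizon theory of MFG also rests largely on monotonicity, in the sense of Lasry and Lions \cite{LL,GMS} or in the displacement sense \cite{CM}. Extensions cover mildly non-monotone couplings \cite{CP}, structured first-order models \cite{BK}, and neighborhoods of stable stationary states \cite{CDB,GKM}. Among causal rules, anticipation of payoffs stabilizes the Shapley and Jordan equilibria locally \cite{SA} and gives global stability in concave potential games \cite{JM}. Regret-minimizing algorithms reach the set of CE on time average \cite{HM00,Anag,Muller}, and convergence of their actual play has been studied in symmetric zero-sum games \cite{LPS}. Such algorithms are prescribed to the agents, whereas the agents of \cite{BP} maximize their own payoffs.

The freedom to choose $q$ suggests a question that, to our knowledge, has not been asked: \emph{can revision costs be chosen, without knowing the game, so that optimizing agents always play a CE in the long run?}

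We obtain three results. $i)$ For one population with at least three strategies, no weight satisfying Assumption~\ref{as:q} below achieves this. If a share of the revision cost may be paid to the users of the adopted strategy, then exactly one design does, up to a scalar function: the replicator weight with the full cost paid. $ii)$ Under the replicator weight with the full cost paid, actual play converges exponentially in every finite game with a unique CE, whatever its support. The constants do not depend on the horizon or on the interior initial state. $iii)$ The Smith design of \cite{BP} has a weaker no-regret property, which concerns permutations of the strategies. This suffices for global exponential convergence in the Shapley, Jordan, and cyclically symmetric RPS games. Neither convergence result needs a small coupling, and both cover games in which the contractiveness inequality is strictly reversed.

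The model and the problem are stated in \S\ref{sec:prelim} and the results in \S\ref{sec:main}. Examples follow in \S\ref{sec:ex} and conclusions in \S\ref{sec:con}. The theorems are proved in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Population Games and Correlated Equilibrium}

There are $m\ge1$ populations of unit mass. Their strategy sets $\mathbb S_1,\dots,\mathbb S_m$ are finite and disjoint, each has at least two elements, and their union is $\mathbb S$. Let $\mathbb L$ be the set of ordered pairs of distinct strategies of the same population. For fixed $i$, the symbol $\sum_j$ denotes the sum over all $j$ with $(i,j)\in\mathbb L$. The state space is
\[
\Delta=\{x\in\mathbb R_+^{\mathbb S}\mid \textstyle\sum_{i\in\mathbb S_k}x_i=1\text{ for all }k\},
\]
and $\intD$ consists of the states with positive entries.

A \emph{population game} is a $C^1$ map $F:\Delta\to\mathbb R^{\mathbb S}$. We fix $D>0$ such that $|F_i-F_j|\le D$ on $\Delta$ for all $(i,j)\in\mathbb L$. The \emph{internal regret} for playing $i$ instead of $j$ accrues at the rate
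\[
r_{ij}(x)=x_i\big(F_j(x)-F_i(x)\big).
\]
A state $x$ is a \emph{Nash equilibrium} if $r_{ij}(x)\le0$ for all $(i,j)\in\mathbb L$.

\begin{definition}\label{def:ce}
A probability measure $\nu$ on $\Delta$ is a \emph{CE of the population game} $F$ if $\int r_{ij}\,\dd\nu\le0$ for all $(i,j)\in\mathbb L$. \hfill$\square$
\end{definition}

This is the correlated Wardrop equilibrium of \cite{KST}.

A finite $m$-player game defines a population game in which $F_i(x)$ is the expected payoff of $i$ against the other players' mixed strategies. Identify pure profiles $s=(s_1,\dots,s_m)$ with the vertices of $\Delta$, and let $\mu_x(s)=\prod_kx_{s_k}$. Then
\begin{equation}\label{eq:multi}
r_{ij}(x)=\textstyle\sum_s\mu_x(s)\,r_{ij}(s).
\end{equation}
A \emph{CE of the finite game}, in Aumann's sense, is a distribution $\mu$ on pure profiles such that $\sum_s\mu(s)r_{ij}(s)\le0$ for all $(i,j)\in\mathbb L$. Thus $\nu$ satisfies Definition~\ref{def:ce} exactly when $\int\mu_x\,\dd\nu$ is a CE of the finite game.

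\subsection{Optimal Revision with Royalties}

An agent using $i$ earns $F_i(x)$ and chooses switching rates $\rho_{ij}\ge0$ at the cost $\frac12\sum_jq_{ij}(x)\rho_{ij}^2$. She maximizes her expected net earnings over $[0,T]$ plus the terminal payoff $F_l(x(T))$ of her final strategy $l$.

\begin{assump}\label{as:q}
For each $(i,j)\in\mathbb L$, the weight $q_{ij}$ is positive and $C^1$ on $\intD$, and $x_jq_{ij}(x)\le\bar q$ for some constant $\bar q$. \hfill$\square$
\end{assump}

This assumption is in force throughout. The weights $1$, $1/x_j$, and $x_i$ satisfy it.

We add one parameter to the model of \cite{BP}. A share $\beta\ge0$ of the cost spent on switching to $i$ is divided equally among the current users of $i$. Each of them receives the \emph{royalty}
\[
\frac{\beta}{x_i}\sum_jx_j\frac{q_{ji}(x)}2\rho_{ji}^2,
\]
which a nonatomic agent takes as given. We call $(q,\beta)$ a \emph{design}. The designs of \cite{BP} have $\beta=0$.

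Let $v_i(t)$ be the value of using $i$ at time $t$. Dynamic programming, as in \cite[Theorem~1]{BP}, gives $\rho_{ij}=[v_j-v_i]_+/q_{ij}(x)$ and the MFG system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=V(x,v), & x(0)&=x_0,\\
\dot v&=-h(x,v)-F(x), & v(T)&=F(x(T)),
\end{aligned}
\end{equation}
where
\begin{align*}
V_i&=\sum_j\frac{x_j[v_i-v_j]_+}{q_{ji}(x)}-x_i\sum_j\frac{[v_j-v_i]_+}{q_{ij}(x)},\\
h_i&=\frac12\sum_j\frac{[v_j-v_i]_+^2}{q_{ij}(x)}+\frac{\beta}{2x_i}\sum_j\frac{x_j[v_i-v_j]_+^2}{q_{ji}(x)}.
\end{align*}
A \emph{solution} is a $C^1$ pair $(x,v)$ satisfying \eqref{eq:sys}, with $x(t)\in\intD$ on $[0,T]$. Its \emph{occupation measure} is $\frac1T\int_0^T\delta_{x(t)}\,\dd t$. We do not assume that solutions are unique.

\textbf{Main Problem:} Say that a design \emph{leads to CE} if, for every $F$, every $x_0\in\intD$, and every sequence of solutions with $T\to\infty$, each weak limit point of the occupation measures is a CE. Determine all such designs, and find conditions under which the state $x(t)$ itself converges.

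\section{Regret-Free Revision Design}\label{sec:main}

The first theorem determines the designs. Its proof is in Appendix~\ref{app:1}.

\begin{theorem}\label{th:class}
$i)$ Suppose that, for some positive function $\phi$,
\begin{equation}\label{eq:good}
\beta=1,\qquad q_{ij}(x)=\phi(x)/x_j\quad\forall(i,j)\in\mathbb L.
\end{equation}
Then, in every population game, every solution satisfies
\begin{equation}\label{eq:regret}
\int_{t_1}^{t_2}r_{ij}(x(t))\,\dd t\le D+4\sqrt{2\bar qD}
\end{equation}
for all $(i,j)\in\mathbb L$ and $0\le t_1\le t_2\le T$.

$ii)$ Let $m=1$ and $|\mathbb S|\ge3$, and let $(q,\beta)$ be a design not of the form \eqref{eq:good}. Then there are a population game, a period $L>0$, and an $L$-periodic pair $(x,v)$ that is a solution for every $T\in\{L,2L,\dots\}$ and satisfies $\int_0^Lr_{ab}(x(t))\,\dd t>0$ for some $(a,b)\in\mathbb L$. \hfill$\square$
\end{theorem}

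Dividing \eqref{eq:regret} by $T$ gives the following answer.

\begin{corollary}
For one population with at least three strategies, a design leads to CE if and only if it has the form \eqref{eq:good}. In particular, no design without royalties does. \hfill$\square$
\end{corollary}

Both parts of the theorem rest on one identity. Define
\[
W_{ij}=x_i(v_i-v_j),\qquad \Gamma_{ij}=(v_i-v_j)V_i-x_i(h_i-h_j).
\]
Along any solution,
\begin{equation}\label{eq:W}
\dot W_{ij}=\Gamma_{ij}(x,v)+r_{ij}(x),\quad W_{ij}(T)=-r_{ij}(x(T)).
\end{equation}
Hence $W_{ij}$ acts as a storage function for regret whenever $\Gamma_{ij}\ge0$.

\subsection{The Royalty Replicator and Smith Designs}

We single out two designs. The \emph{royalty replicator design} is \eqref{eq:good} with $\phi=1$:
\begin{align*}
\dot x_i&=x_i\textstyle\sum_jx_j(v_i-v_j),\\
\dot v_i&=-\tfrac12\textstyle\sum_jx_j(v_j-v_i)^2-F_i(x).
\end{align*}
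It differs from the forward-looking replicator dynamics of \cite{BP} only in that $(v_j-v_i)^2$ replaces $[v_j-v_i]_+^2$. The \emph{Smith design} is $q_{ij}=1$ with $\beta=0$, exactly as in \cite{BP}.

\begin{remark}
Under the replicator weight, each user of a strategy makes it cheaper for others to adopt. The royalty pays for this externality. Indeed, for the royalty replicator design, $V=\nabla_vK$ and $h=\nabla_xK$ with $K=\frac14\sum_{\mathbb L}x_ix_j(v_i-v_j)^2$, the Hamiltonian of the Fisher--Shahshahani metric. Second-order game dynamics in this metric were studied in \cite{LM}, as an initial value problem and with the opposite sign of the force. Theorem~\ref{th:class} resembles Chentsov's characterization of the same metric through Markov maps \cite{Chentsov}, although we do not use that result. \hfill$\square$
\end{remark}

Write $\osc v=\max_{(i,j)\in\mathbb L}(v_i-v_j)$.

\begin{proposition}\label{pr:exist}
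For these two designs, a solution exists for every $F$, $T>0$, and $x_0\in\intD$. \hfill$\square$
\end{proposition}

\begin{pf}
Given a continuous $v$ and $\lambda\in[0,1]$, solve $\dot x=\lambda V(x,v)$ from $x_0$. The state stays in $\intD$, since $\dot x_i/x_i$ is bounded below. Put
\[
\mathcal T(v,\lambda)(t)=\lambda F(x(T))+\lambda\textstyle\int_t^T(h(x,v)+F(x))\,\dd t'.
\]
This map is continuous and compact in the supremum norm, and $\mathcal T(\cdot,0)=0$. By the Leray--Schauder theorem \cite[Theorem~11.6]{GT}, $\mathcal T(\cdot,1)$ has a fixed point if the fixed points of $\mathcal T(\cdot,\lambda)$ are bounded uniformly in $\lambda$. It suffices to bound $\osc v$, which bounds $h$.

After rescaling time, a fixed point with $\lambda>0$ satisfies the differential equations in \eqref{eq:sys}, with $\osc v\le D$ at the final time. For the Smith design, suppose that $v_i-v_j$ attains the maximum of $\osc v$ before the final time. At that moment $h_i=0$, so $0\ge\dot v_i-\dot v_j\ge\frac12(\osc v)^2-D$. Thus $\osc v\le\max(D,\sqrt{2D})$ throughout. For the royalty replicator design, estimate \eqref{eq:Wbound} in Appendix~\ref{app:1} bounds every $W_{ij}$. It therefore bounds $\sum_jW_{ji}$, which is the population mean of $v$ minus $v_i$.
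\end{pf}

A \emph{relabeling} is a permutation of $\mathbb S$ that maps each $\mathbb S_k$ onto some $\mathbb S_l$. We identify it with its permutation matrix $P$, so that $P\Delta=\Delta$. Although the Smith design does not lead to CE, it has a storage function for regret against relabelings.

\begin{proposition}\label{pr:copy}
For either design, every relabeling $P$, and every $y\in\intD$, all solutions satisfy
\begin{align}
\tfrac{\dd}{\dd t}\,v^\top(x-Px)&\ge(Px-x)^\top F(x),\label{eq:copy}\\
\tfrac{\dd}{\dd t}\,v^\top(x-y)&\ge(y-x)^\top F(x)+c_y(\osc v)^2,\label{eq:stay}
\end{align}
where $c_y=\frac14\min_iy_i$. \hfill$\square$
\end{proposition}

\begin{pf}
For the Smith design let $\tilde h=h$. For the royalty replicator design let $\tilde h_i=u_i^2/2$, where $u_i=\sum_jx_j(v_i-v_j)$. In both cases $h-\tilde h$ is constant on each population, and
\begin{align*}
v^\top V(x,v)&=2x^\top\tilde h(x,v),\\
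v^\top V(x',v')&\le x'^\top\tilde h(x,v)+x'^\top\tilde h(x',v')
\end{align*}
for all $(x',v')$. The second line is Young's inequality, applied to $\sum_{\mathbb L}x_i'[v_j'-v_i']_+(v_j-v_i)$ in the first case and to $\sum_ix_i'u_i'u_i$ in the second.

Both $V$ and $\tilde h$ commute with relabelings. Taking $(x',v')=(Px,Pv)$ therefore gives $v^\top P\dot x\le(Px+x)^\top\tilde h$, and so
\[
v^\top(\dot x-P\dot x)\ge(x-Px)^\top\tilde h=(x-Px)^\top h.
\]
This is \eqref{eq:copy}. Likewise, the left side of \eqref{eq:stay} equals $(y-x)^\top F(x)+(x+y)^\top\tilde h$, and $y^\top\tilde h\ge c_y(\osc v)^2$.
\end{pf}

This is the duality computation of Lasry and Lions \cite{LL}, with a permuted copy of the solution in place of a second solution. The game need not be symmetric. For the Smith design the meaning is simple: an agent can copy anyone's switching plan under new labels, at the same cost.

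\subsection{Convergence of the Population State}

We say that a design \emph{converges exponentially to $x^*$} in a game if there are $C,\gamma>0$ such that
\begin{equation}\label{eq:exp}
\|x(t)-x^*\|\le Ce^{-\gamma t},\qquad 0\le t\le T,
\end{equation}
for all $T$, all $x_0\in\intD$, and all solutions. Unlike the usual turnpike estimate, \eqref{eq:exp} has no boundary layer at $t=T$. We use the following criterion.

\begin{proposition}\label{pr:decay}
Let $z=x-x^*$ along a solution. Suppose that $U\in C^1([0,T])$ satisfies $U(T)\le0$ and
\begin{equation}\label{eq:crit}
\|z\|^2+\|\dot x\|^2+|U|+U^2\le C_0\dot U .
\end{equation}
Then \eqref{eq:exp} holds with constants that depend only on $C_0$ and $m$. \hfill$\square$
\end{proposition}

\begin{pf}
Since $\Delta$ is bounded, we may assume that $2\le t\le T$. The function $Y=-U$ is nonincreasing and nonnegative. From $C_0\dot Y\le-Y^2$ we get $Y(1)\le C_0$. From $C_0\dot Y\le-Y$ we then get $Y(t-1)\le C_0e^{-(t-2)/C_0}$. Finally,
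\[
\|z(t)\|^2\le\textstyle\int_{t-1}^t(2\|z\|^2+\|\dot x\|^2)\,\dd t'\le2C_0Y(t-1),
\]
which gives \eqref{eq:exp}.
\end{pf}

If a finite game has a unique CE, that CE equals $\mu_{x^*}$, where $x^*$ is the unique Nash equilibrium. Such games form an open set \cite{Vrobust}. The next theorem is proved in Appendix~\ref{app:2}.

\begin{theorem}\label{th:unique}
In every finite $m$-player game with a unique CE, the royalty replicator design converges exponentially to the Nash equilibrium. The same holds for the one-population game $F(x)=Ax$ if the bimatrix game $(A,A^\top)$ has a unique CE. \hfill$\square$
\end{theorem}

The last theorem allows nonlinear payoffs and games with many CE, and it applies without royalties. It is proved in Appendix~\ref{app:3}.

\begin{definition}\label{def:rel}
A population game is \emph{contractive up to relabeling} if there are a Nash equilibrium $x^*$, a constant $\epsilon>0$, and a nonnegative combination $R=\sum_P\lambda_PP$ of relabelings such that $Rx^*<x^*$ entrywise and
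\begin{equation}\label{eq:rel}
(F(x)-F(y))^\top(I-R)(x-y)\le-\epsilon\|x-y\|^2
\end{equation}
for all $x,y\in\Delta$. \hfill$\square$
\end{definition}

For $R=0$, these are the conditions imposed on the game in \cite[Theorem~2]{BP}.

\begin{theorem}\label{th:rel}
If $F$ is contractive up to relabeling, then $x^*$ is its only Nash equilibrium, and both the Smith design and the royalty replicator design converge exponentially to $x^*$. The set of such games is open in the $C^1$ norm. \hfill$\square$
\end{theorem}

\section{Illustrative Examples}\label{sec:ex}

In this section, $z$ denotes a difference of two states and $P$ the cyclic shift $(Px)_i=x_{i-1}$.

\paragraph*{Shapley's and Jordan's games}
Let $\mathbb S=\mathbb Z/mn\mathbb Z$ with $n\ge2$, and let the populations be the residue classes modulo $m$. For any $a>0$, set
\begin{equation}\label{eq:ring}
F_i(x)=a\,x_{i-1}.
\end{equation}
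This is Shapley's game for $(m,n)=(2,3)$, Jordan's game for $(m,n)=(3,2)$, and the hypercycle \cite{HofSig} for $m=1$. It is not contractive when $mn\ge5$, because $z^\top Pz>0$ on the lowest Fourier mode. However, $P$ is a relabeling, and
\[
(Pz)^\top(I-P)z=-\tfrac12\|z-Pz\|^2\le-\big(1-\cos\tfrac{2\pi}{mn}\big)\|z\|^2.
\]
Hence Definition~\ref{def:rel} holds with $x^*$ uniform and $R=\theta P$, for $\theta<1$ close to $1$. Both designs converge exponentially in \eqref{eq:ring} and in all $C^1$-close games. The Shapley and Jordan games have CE other than the Nash equilibrium, so this does not follow from Theorem~\ref{th:unique}.

Hart and Mas-Colell \cite{HM03} showed that no smooth uncoupled dynamics on $\Delta$ make the equilibrium linearly stable throughout a neighborhood of Jordan's game. There is no contradiction. Each population in \eqref{eq:sys} uses only its own payoffs, but it foresees them correctly.

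\paragraph*{Cyclically symmetric three-strategy games}
Up to an additive constant, a one-population game with a circulant $3\times3$ payoff matrix has the form $F_i(x)=ax_{i-1}+bx_{i+1}$. Since $z^\top Pz=z^\top P^2z=-\frac12\|z\|^2$, we have
\[
(aPz+bP^2z)^\top(I-P)z=-\tfrac32a\|z\|^2
\]
for every $b$. So Theorem~\ref{th:rel} applies with $R=\theta P$ if $a>0$, and with $R=\theta P^2$ if $b>0$. If $a,b\le0$, every vertex is a Nash equilibrium. Thus both designs converge exponentially in \emph{every} game of this family that has a unique Nash equilibrium.

The RPS game simulated in \cite{BP} is $a=1$, $b=-1$. For $0<a<-b$ we obtain the ``bad'' RPS games, whose equilibrium repels the myopic replicator dynamics \cite{HofSig}. In these games $z^\top(aP+bP^2)z=\frac12|a+b|\,\|z\|^2$, so contractiveness fails in every direction, by an arbitrarily large margin.

\paragraph*{Viossat's game}
Let $0<\varepsilon<1$, $0<\alpha<(1-\varepsilon)/3$, $d=\alpha-(1-\varepsilon)/3$, and $F(x)=Ax$ with
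\[
A=\begin{pmatrix}0&-1&\varepsilon&-\alpha\\ \varepsilon&0&-1&-\alpha\\ -1&\varepsilon&0&-\alpha\\ d&d&d&0\end{pmatrix}.
\]
In the unique CE of $(A,A^\top)$, both players use strategy~4. Yet, for small $\alpha$, the myopic replicator dynamics give $x_4(t)\to0$ from an open set of initial states \cite{V07,V08}. By Theorem~\ref{th:unique}, the royalty replicator design gives $1-x_4(t)\le Ce^{-\gamma t}$, however small $x_4(0)>0$ is.

\section{Conclusions}\label{sec:con}

For one population with at least three strategies, foresight does not guarantee correlated equilibrium under any weight satisfying Assumption~\ref{as:q}. It does once imitators pay their revision costs to those they imitate, and within our family this design is unique up to a scalar function. Storage functions for regret also give global exponential convergence in two classes of games that extend well beyond the contractive ones.

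The results have some limits. Theorem~\ref{th:class}$\,ii)$ constructs one periodic solution in a nonlinear game. It does not show that all solutions in that game fail, or that the game can be taken linear. Migration constraints, which correspond to infinite weights, are not covered. Finally, as in \cite{BP}, agents foresee the population path. We have not addressed how they could learn it, or whether the iterative algorithm of \cite{BP} computes it in these games.

\begin{thebibliography}{99}
\bibitem{Sandholm} W. H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.
\bibitem{Shapley} L. S. Shapley, ``Some topics in two-person games,'' in \emph{Advances in Game Theory}. Princeton Univ. Press, 1964.
\bibitem{Jordan} J. S. Jordan, ``Three problems in learning mixed-strategy Nash equilibria,'' \emph{Games Econ. Behav.}, vol. 5, 1993.
\bibitem{Aumann} R. J. Aumann, ``Subjectivity and correlation in randomized strategies,'' \emph{J. Math. Econ.}, vol. 1, 1974.
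\bibitem{V07} Y. Viossat, ``The replicator dynamics does not lead to correlated equilibria,'' \emph{Games Econ. Behav.}, vol. 59, 2007.
\bibitem{V08} Y. Viossat, ``Evolutionary dynamics may eliminate all strategies used in correlated equilibrium,'' \emph{Math. Soc. Sci.}, vol. 56, 2008.
\bibitem{MM} A. Matsui and K. Matsuyama, ``An approach to equilibrium selection,'' \emph{J. Econ. Theory}, vol. 65, 1995.
\bibitem{HofSorger} J. Hofbauer and G. Sorger, ``Perfect foresight and equilibrium selection in symmetric potential games,'' \emph{J. Econ. Theory}, vol. 85, 1999.
\bibitem{BP} J. Barreiro-Gomez and S. Park, ``Optimal strategy revision in population games: A mean field game theory perspective,'' arXiv:2501.01389, 2025.
\bibitem{GMS} D. A. Gomes, J. Mohr, and R. R. Souza, ``Continuous time finite state mean field games,'' \emph{Appl. Math. Optim.}, vol. 68, 2013.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol. 2, 2007.
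\bibitem{CM} M. Cirant and A. R. M\'esz\'aros, ``Long time behavior and stabilization for displacement monotone mean field games,'' preprint, 2024.
\bibitem{CP} M. Cirant and A. Porretta, ``Long time behaviour and turnpike solutions in mildly non-monotone mean field games,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 27, 2021.
\bibitem{BK} M. Bardi and H. Kouhkouh, ``Long-time behaviour of deterministic mean field games with non-monotone interactions,'' arXiv:2304.09509, 2023.
\bibitem{CDB} M. Cirant and N. De Bernardi, ``The local turnpike property in mean field control and games with quadratic Hamiltonian,'' arXiv:2511.18923, 2025.
\bibitem{GKM} M. Ghattassi, F. Kong, and N. Masmoudi, ``Local turnpike stability for two-population second-order mean-field game systems,'' arXiv:2610.17103, 2026.
\bibitem{SA} J. S. Shamma and G. Arslan, ``Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
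\bibitem{JM} T. Jeng and N. C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086, 2026.
\bibitem{HM00} S. Hart and A. Mas-Colell, ``A simple adaptive procedure leading to correlated equilibrium,'' \emph{Econometrica}, vol. 68, 2000.
\bibitem{Anag} I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm, ``Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games,'' arXiv:2204.11417, 2022.
\bibitem{Muller} P. Muller \emph{et al.}, ``Learning correlated equilibria in mean-field games,'' arXiv:2208.10138, 2022.
\bibitem{LPS} R. Paes Leme, G. Piliouras, and J. Schneider, ``Convergence of no-swap-regret dynamics in self-play,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{KST} F. Koessler, M. Scarsini, and T. Tomala, ``Convergence and correlation in large games,'' arXiv:2107.06312.
\bibitem{LM} R. Laraki and P. Mertikopoulos, ``Inertial game dynamics and applications to constrained optimization,'' \emph{SIAM J. Control Optim.}, vol. 53, 2015.
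\bibitem{Chentsov} N. N. Chentsov, \emph{Statistical Decision Rules and Optimal Inference}. Amer. Math. Soc., 1982.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.
\bibitem{Vrobust} Y. Viossat, ``Is having a unique equilibrium robust?'' \emph{J. Math. Econ.}, vol. 44, 2008.
\bibitem{HofSig} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge Univ. Press, 1998.
\bibitem{HM03} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol. 93, 2003.
\bibitem{HS} S. Hart and D. Schmeidler, ``Existence of correlated equilibria,'' \emph{Math. Oper. Res.}, vol. 14, 1989.
\bibitem{NM} R. F. Nau and K. F. McCardle, ``Coherent behavior in noncooperative games,'' \emph{J. Econ. Theory}, vol. 50, 1990.
\bibitem{Myerson} R. B. Myerson, ``Dual reduction and elementary games,'' \emph{Games Econ. Behav.}, vol. 21, 1997.
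\bibitem{Vdual} Y. Viossat, ``Properties and applications of dual reduction,'' arXiv:0803.2091, 2008.
\bibitem{Tucker} A. W. Tucker, ``Dual systems of homogeneous linear relations,'' in \emph{Linear Inequalities and Related Systems}. Princeton Univ. Press, 1956.
\bibitem{Villani} C. Villani, ``Hypocoercivity,'' \emph{Mem. Amer. Math. Soc.}, vol. 202, 2009.
\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{th:class}}\label{app:1}

\emph{Part $i)$.} Let $u_i=\sum_jx_j(v_i-v_j)$. Then $u_i-u_j=v_i-v_j$ for $(i,j)\in\mathbb L$, and $\sum_{l\in\mathbb S_k}x_lu_l=0$. Under \eqref{eq:good}, for $i\in\mathbb S_k$, we have $V_i=x_iu_i/\phi$ and
\[
h_i=\frac1{2\phi}\sum_jx_j(v_j-v_i)^2=\frac1{2\phi}\Big(u_i^2+\sum_{l\in\mathbb S_k}x_lu_l^2\Big).
\]
Consequently,
\begin{equation}\label{eq:Gamma}
\Gamma_{ij}=\frac{x_i}{\phi}\Big(u_i(u_i-u_j)-\frac{u_i^2-u_j^2}2\Big)=\frac{x_i(v_i-v_j)^2}{2\phi}.
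\end{equation}
Put $\omega=\sqrt{2\bar qD}$ and $B=\max(D,\omega)$. Since $x_i\le1$ and $\phi\le\bar q$, identity \eqref{eq:W} gives
\begin{equation}\label{eq:ric}
\dot W_{ij}\ge(W_{ij}^2-\omega^2)/(2\bar q).
\end{equation}
If $W_{ij}$ ever exceeded $B$, it would keep increasing, which contradicts $W_{ij}(T)\le D$. Also, \eqref{eq:ric} implies $W_{ij}(t)\ge\min(W_{ij}(0),-\omega)$, and $W_{ij}=-(x_i/x_j)W_{ji}$ by definition. Hence
\begin{equation}\label{eq:Wbound}
-B/\textstyle\min_lx_{0,l}\le W_{ij}(t)\le B .
\end{equation}
The terminal condition entered only through $\osc v(T)\le D$.

For a lower bound independent of $x_0$, let $\psi(t)=-\omega-2\bar q/t$. It satisfies $\dot\psi\le(\psi^2-\omega^2)/(2\bar q)$ and tends to $-\infty$ as $t\downarrow0$. By comparison, $W_{ij}\ge\psi$, so $W_{ij}(t)\ge-2\omega$ for $t\ge\omega/D$. The part of $[t_1,t_2]$ before time $\omega/D$ contributes at most $\omega$ to the integral in \eqref{eq:regret}. Since $r_{ij}\le\dot W_{ij}$, the rest contributes at most $B+2\omega$. The total is at most $D+4\omega$.

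\emph{Part $ii)$, Step 1: some $\Gamma_{ab}$ takes a negative value.} Suppose instead that every $\Gamma_{ab}$ is nonnegative on $\intD\times\mathbb R^{\mathbb S}$. Fix $x$ and distinct strategies $a,b,j$. On the hyperplane $v_a=v_b$ we have $\Gamma_{ab}=x_a(h_b-h_a)$ and $\Gamma_{ba}=x_b(h_a-h_b)$. So $h_a=h_b$ there, and $\Gamma_{ab}$ attains its minimum value $0$.

Since $V$ is continuous and $h$ is $C^1$, the derivative $\partial\Gamma_{ab}/\partial v_a$ exists on this hyperplane. As $\partial h_b/\partial v_a=0$ there, minimality gives $V_a=x_a\,\partial h_a/\partial v_a$. At $v=-e_j$, where $e_j$ is the $j$-th unit vector, this reads $x_j/q_{ja}=\beta x_j/q_{ja}$. Therefore $\beta=1$.

Let $\phi_{il}=x_lq_{il}$. The equality $h_a=h_b$ gives $\phi_{ja}=\phi_{jb}$ at $v=-e_j$, and $\phi_{aj}=\phi_{bj}$ at $v=e_j$. By the first relation, $\phi_{il}$ depends only on $i$. By the second, it does not depend on $i$ either. So \eqref{eq:good} holds, contrary to the hypothesis.

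We may thus fix $a,b,\hat x,\hat v$ with $\Gamma_{ab}(\hat x,\hat v)<0$.

\emph{Step 2: a loop on which $\Gamma_{ab}$ has negative integral.} Let $\mathbb T=\{v\mid\sum_iv_i=0\}$. Adding a constant to $v$ changes neither $V$ nor $h$, so we may take $\hat v\in\mathbb T$. Moreover $\hat v\neq0$, since $\Gamma_{ab}(\hat x,0)=0$.

The map $V(x,\cdot)$ is the gradient of $\frac12\sum_{\mathbb L}x_i[v_j-v_i]_+^2/q_{ij}(x)$. This function is strongly convex on $\mathbb T$, locally uniformly in $x\in\intD$. Hence $V(x,\cdot):\mathbb T\to\mathbb T$ has an inverse $\Lambda(x,\cdot)$, which is jointly continuous and positively homogeneous of degree one.

Since $\dim\Delta\ge2$, there is a smooth embedded circle $\xi:\mathbb R/\mathbb Z\to\intD$ such that $\xi(0)=\hat x$ and $\xi'(0)$ is a positive multiple of $V(\hat x,\hat v)$. Traverse it according to $\dot\theta=g(\theta)$, $\theta(0)=0$, with $g>0$ smooth. This gives a smooth path $y(t)=\xi(\theta(t))$ of some period $L$. Put $w=\Lambda(y,\dot y)$. Because $\Gamma_{ab}$ is positively homogeneous of degree two in $v$,
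\[
\int_0^L\Gamma_{ab}(y,w)\,\dd t=\int_0^1g(\theta)\,\Gamma_{ab}\big(\xi,\Lambda(\xi,\xi')\big)\,\dd\theta .
\]
The last integrand is negative near $\theta=0$. Choose $g$ large there and small elsewhere, so that the integral is negative.

\emph{Step 3: smoothing and closing the loop.} We need a smooth input that is compatible with the terminal condition. Let $\chi:[0,L]\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi(L)=1$. For $\zeta$ in the closed ball $\mathcal B\subset\mathbb T$ of small radius $\delta$ about $0$, put
\[
y^\zeta=y+\chi\zeta,\qquad w^\zeta=\Lambda(y^\zeta,\dot y^\zeta).
\]
The input $w^\zeta$ steers $\dot x=V(x,w^\zeta)$ from $\hat x$ to $\hat x+\zeta$ along $y^\zeta$. Define also the affine function
\[
\ell(t)=w(0)-t\big(w(0)+h(\hat x,w(0))\big).
\]
Take the $L$-periodic function that equals $\ell$ on $[-2\eta,2\eta]$ and $w^\zeta$ on $(2\eta,L-2\eta)$. Convolve it with an even mollifier supported in $[-\eta,\eta]$, and call the result $v^{\zeta,\eta}$. This function is smooth and $L$-periodic, equals $\ell$ on $[-\eta,\eta]$, and depends continuously on $\zeta$. As $\eta\to0$, it stays bounded and converges to $w^\zeta$ in $L^1(0,L)$, uniformly in $\zeta$. It is also uniformly close to $w$ when $\delta$ and $\eta$ are small.

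Let $x^{\zeta,\eta}$ solve $\dot x=V(x,v^{\zeta,\eta})$ from $\hat x$. Since $V$ is locally Lipschitz, Gronwall's inequality shows that $x^{\zeta,\eta}$ exists on $[0,L]$ for small $\eta$, and that $x^{\zeta,\eta}\to y^\zeta$ uniformly in $(t,\zeta)$. So, for fixed $\delta$ and small $\eta$, the continuous map
\[
\zeta\mapsto\hat x+\zeta-x^{\zeta,\eta}(L)
\]
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $x^{\zeta,\eta}(L)=\hat x$.

Denote the resulting periodic pair by $(x,v)$. By taking first $\delta$ and then $\eta$ small, we make $(x,v)$ uniformly close to $(y,w)$. Then $\dot x=V(x,v)$ is uniformly close to $\dot y$. Embeddings of a circle are open in the $C^1$ topology. Therefore $x$ is a $C^1$ embedding of $\mathbb R/L\mathbb Z$, and $\int_0^L\Gamma_{ab}(x,v)\,\dd t<0$.

\emph{Step 4: the game.} On the embedded curve, define
\[
F(x(t))=-\dot v(t)-h(x(t),v(t)).
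\]
The right side is $C^1$ in $t$. By local charts and a partition of unity, $F$ extends to a $C^1$ map on $\Delta$. The choice of $\ell$ gives $F(\hat x)=w(0)=v(0)$. Hence $(x,v)$ solves \eqref{eq:sys} whenever $T$ is a multiple of $L$. Finally, $W_{ab}$ is periodic, so \eqref{eq:W} yields $\int_0^Lr_{ab}\,\dd t=-\int_0^L\Gamma_{ab}\,\dd t>0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:unique}}\label{app:2}

Two copies of a solution for $F(x)=Ax$ form a solution for the two-population game $(A,A^\top)$. So the second assertion follows from the first.

Let $\mu^*=\mu_{x^*}$, let $\mathbb S^*$ be the support of $x^*$, and put
\begin{gather*}
z=x-x^*,\qquad \kappa(x)=\textstyle\sum_{i\notin\mathbb S^*}x_i,\\
\mathbb A=\{(i,j)\in\mathbb L\mid r_{ij}(x^*)=0\}.
\end{gather*}
Every pair in $\mathbb L$ with $i\notin\mathbb S^*$ or $j\in\mathbb S^*$ belongs to $\mathbb A$. In particular, $\mathbb A$ contains at least one of $(i,j)$ and $(j,i)$. Below, $c$ and $C$ denote positive constants that depend only on the game.

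\emph{Step 1: multipliers.} This step is the duality argument of \cite{HS,NM}, in the form of dual reduction \cite{Myerson,Vdual}. Tucker's theorem \cite{Tucker} states that for any real matrix $M$ there are vectors $\mu,Q\ge0$ such that, entrywise,
\begin{gather*}
M\mu\le0,\qquad M^\top Q\ge0,\\
Q-M\mu>0,\qquad\mu+M^\top Q>0.
\end{gather*}
Apply it to the matrix with entries $M_{(i,j),s}=r_{ij}(s)$. By uniqueness of the CE, $\mu$ is a nonnegative multiple of $\mu^*$. Hence $Q_{ij}>0$ on $\mathbb A$, and $(M^\top Q)(s)>0$ whenever $\mu^*(s)=0$. The number $Q^\top M\mu^*$ is both nonnegative and nonpositive, so $Q_{ij}=0$ off $\mathbb A$. By \eqref{eq:multi},
\begin{equation}\label{eq:G}
G(x):=\textstyle\sum_{\mathbb A}Q_{ij}r_{ij}(x)=\mu_x^\top M^\top Q\ge c\,\kappa(x).
\end{equation}

Regard the $Q_{ij}$ as the transition rates of a Markov chain on each $\mathbb S_k$, and let $\sigma\in\Delta$ be stationary for these chains. This means that
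\begin{equation}\label{eq:stat}
\textstyle\sum_{i\in\mathbb S_k}\sum_jQ_{ij}\sigma_i(p_j-p_i)=0\quad\forall k,\ \forall p\in\mathbb R^{\mathbb S}.
\end{equation}
We claim that $\sigma=x^*$. First, $G(\sigma)=0$, so $\sigma$ is supported in $\mathbb S^*$. Next, let $i\in\mathbb S_k$ be a best reply to $\sigma$. Evaluate $G$ at the state where population $k$ plays $i$ and the others play $\sigma$. The terms of the other populations vanish by \eqref{eq:stat}, and the payoffs of population $k$ do not depend on its own state. Hence
\[
\textstyle\sum_jQ_{ij}\big(F_j(\sigma)-F_i(\sigma)\big)\ge0.
\]
Every term is nonpositive, and $Q_{ij}>0$ for $j\in\mathbb S^*$. So every strategy in $\mathbb S^*$ is a best reply to $\sigma$. Thus $\sigma$ is a Nash equilibrium, and $\sigma=x^*$.

\emph{Step 2: an error bound.} Let $N(x)=\sum_{\mathbb A}r_{ij}(x)^2$. We claim that
\begin{equation}\label{eq:N}
c\|z\|^2\le N(x)\le C\|z\|^2 .
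\end{equation}
The upper bound holds because these $r_{ij}$ are Lipschitz and vanish at $x^*$. For the lower bound, consider the closed cone of vectors $d$ such that $\sum_sd(s)=0$ and $d(s)\ge0$ whenever $\mu^*(s)=0$. If a nonzero $d$ in this cone had $(Md)_{ij}=0$ for all $(i,j)\in\mathbb A$, then $\mu^*+\tau d$ would be a second CE for small $\tau>0$. By compactness, $\sum_{\mathbb A}(Md)_{ij}^2\ge c\|d\|^2$ on the cone. Now take $d=\mu_x-\mu^*$, whose marginals form $z$.

\emph{Step 3: a storage function.} Along a solution, define
\begin{gather*}
E=\textstyle\sum_{\mathbb A}x_i(v_i-v_j)^2,\\
U=\textstyle\sum_{\mathbb A}\big(Q_{ij}+\epsilon\,r_{ij}(x)\big)W_{ij},
\end{gather*}
with $\epsilon>0$ to be fixed. The small cross term is a device familiar from hypocoercivity \cite{Villani}. For $(i,j)\in\mathbb A$,
\begin{equation}\label{eq:WE}
|W_{ij}|\le\sqrt{x_iE}\le\sqrt E .
\end{equation}
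Each term of $\dot x_i=\sum_jx_ix_j(v_i-v_j)$ is bounded in absolute value by both $|W_{ij}|$ and $|W_{ji}|$. One of these two pairs lies in $\mathbb A$. Therefore
\begin{equation}\label{eq:speed}
\|\dot x\|^2\le CE .
\end{equation}
It follows that $|W_{ij}\frac{\dd}{\dd t}r_{ij}(x)|\le CE$ on $\mathbb A$. By \eqref{eq:W} and \eqref{eq:Gamma},
\[
\dot U\ge\big(\tfrac12\textstyle\min_{\mathbb A}Q_{ij}-C\epsilon\big)E+G(x)+\epsilon N(x).
\]
Fix $\epsilon$ so small that the coefficient of $E$ is positive. Then \eqref{eq:G} and \eqref{eq:N} give
\begin{equation}\label{eq:Udot}
\dot U\ge c\,(E+\kappa+\|z\|^2).
\end{equation}
At the final time, \eqref{eq:W} gives $U=-G-\epsilon N\le0$. Also, $U^2\le CE$ by \eqref{eq:WE}.

\emph{Step 4: a quadratic bound on $U$.} We split $U$ into three parts. By \eqref{eq:N} and \eqref{eq:WE}, the cross term is at most $C\|z\|\sqrt E$ in absolute value. By \eqref{eq:WE}, the terms $Q_{ij}W_{ij}$ with $i\notin\mathbb S^*$ contribute at most $C\sqrt{\kappa E}$. By \eqref{eq:stat} with $\sigma=x^*$ and $p=v$, the remaining part is
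\[
\sum_{(i,j)\in\mathbb A,\ i\in\mathbb S^*}\!\!Q_{ij}W_{ij}=\sum_{(i,j)\in\mathbb A,\ i\in\mathbb S^*}\!\!Q_{ij}z_i(v_i-v_j).
\]
If $x_i\ge x_i^*/2$ for all $i\in\mathbb S^*$, then $|v_i-v_j|\le C\sqrt E$ in the right-hand sum. Otherwise $\|z\|\ge c$, and we apply \eqref{eq:WE} to the left-hand sum. In both cases this part is at most $C\|z\|\sqrt E$ in absolute value. Hence
\[
|U|\le C(E+\kappa+\|z\|^2).
\]
Together with $U^2\le CE$, \eqref{eq:speed}, and \eqref{eq:Udot}, this proves \eqref{eq:crit}. Proposition~\ref{pr:decay} now gives the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:rel}}\label{app:3}

Let $\theta=\sum_P\lambda_P$. Summing $Rx^*<x^*$ over one population gives $\theta<1$. Both $x^*$ and $y=(x^*-Rx^*)/(1-\theta)$ lie in $\intD$. With $z=x-x^*$,
\begin{equation}\label{eq:split}
(I-R)z=\textstyle\sum_P\lambda_P(x-Px)+(1-\theta)(x-y).
\end{equation}
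The entries of this vector sum to zero on each population. Since $x^*$ is an interior equilibrium, $F(x^*)$ is constant on each population. So \eqref{eq:rel} gives
\begin{equation}\label{eq:minty}
F(x)^\top(I-R)z\le-\epsilon\|z\|^2\quad\forall x\in\Delta .
\end{equation}
If $x$ is a Nash equilibrium, then $F(x)^\top(x-x')\ge0$ for all $x'\in\Delta$. By \eqref{eq:split}, the left side of \eqref{eq:minty} is then nonnegative, so $x=x^*$.

Along a solution, let $U=v^\top(I-R)z$. Proposition~\ref{pr:copy}, \eqref{eq:split}, and \eqref{eq:minty} give
\[
\dot U\ge\epsilon\|z\|^2+(1-\theta)c_y(\osc v)^2 .
\]
The terminal condition and \eqref{eq:minty} give $U(T)\le0$. For both designs, $\|\dot x\|\le C\osc v$ and $|U|\le C\|z\|\osc v$, with $C$ independent of the solution. Since $z$ is bounded, \eqref{eq:crit} holds, and Proposition~\ref{pr:decay} yields \eqref{eq:exp}.

It remains to prove openness. If $\tilde F$ is close to $F$ in $C^1$, it satisfies \eqref{eq:rel} with the same $R$ and with $\epsilon/2$. Nash equilibria exist, the Nash correspondence has a closed graph, and $x^*$ is the only equilibrium of $F$. So $\tilde F$ has an equilibrium $\tilde x^*$ close to $x^*$, and the strict inequality $R\tilde x^*<\tilde x^*$ persists. \hfill$\blacksquare$

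\end{document}
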